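\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sln}[1]{\|#1\|_{\mathrm{sl}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Clustering with unknown covariance and unknown noise:\\
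the tradeoff between samples and time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K=O(1)$ clusters in $\R^d$ that are translates of one unknown
distribution with an unknown, possibly ill-conditioned covariance matrix. Their
centers are well separated and affinely independent. Davis, D\'iaz and Wang showed
that about $d$ samples suffice in exponential time. They gave a polynomial-time
method with about $d^2$ samples for two Gaussians of equal weight, and left the
general model open. We solve the general model for every noise law satisfying a
Poincar\'e inequality, a class that contains their $T_2$ laws and all log-concave
laws. Polynomial time and $\tilde O(d^{3/2})$ samples suffice whenever $K\ge3$ or
the two weights differ by a constant, and $\tilde O(d^2)$ samples always suffice.
More generally, given any $n=\tilde\Omega(d)$ samples, our algorithm attains their
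error rates in time $\mathrm{poly}(n)\exp(\tilde O(d^3/n^2))$ and
$\mathrm{poly}(n)\exp(\tilde O(d^2/n))$, respectively. Both curves match
low-degree lower bounds that hold already for Gaussian noise. In that sense the
quadratic barrier is special to a balanced pair of clusters, and not knowing the
noise law costs only logarithmic factors along the whole tradeoff.
\end{abstract}

\section{Introduction}

Clustering needs a metric. The right metric is often set by a within-cluster
covariance that cannot be estimated until the clusters are known. This paper asks
how many samples and how much time it takes to break that circle.

We observe $n$ independent copies of a vector $x\in\R^d$ of the form
\begin{equation}\label{model}
x=\mu_y+\Sigma^{1/2}z,\qquad \PP(y=j)=\pi_j\quad(j\in[K]),
\end{equation}
where $z$ is centered, isotropic and independent of the hidden label $y$. The
centers $\mu_j$, the weights $\pi_j$, the matrix $\Sigma\succ0$ and the law of $z$
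are all unknown. We measure the separation $R$ of the centers in the metric of
$\Sigma$ (Assumption~\ref{as-signal}). Thus the clusters may be thin parallel
pancakes, which neither distances nor principal components reveal.

Davis, D\'iaz and Wang \cite{DDW} studied this model when $z$ satisfies
Talagrand's $T_2$ inequality. They proved that a $k$-means program on whitened data
reaches the optimal error $e^{-\Omega(R^2)}$ with $\tilde O(d)$ samples, but they
had no efficient way to solve it. For two Gaussians of equal weight they found a
spectral method that uses $\tilde O(d^2)$ samples. They conjectured that this
cannot be improved, and that the multi-class model also has a
statistical-computational gap. This leaves the following questions.
\begin{quote}\centering\itshape
With $n$ samples, how quickly can one cluster at the optimal error rate?
Is $d^2$ the general price of polynomial time, and does the price rise when the
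noise law is unknown?
\end{quote}

Earlier algorithms for unknown covariance divide according to what they assume
about the noise. For Gaussian noise, isotropic PCA \cite{BV} and sum-of-squares
methods \cite{BK,BDJ,BS,ABB} run in polynomial time for fixed $K$. Several of them
allow unequal covariances or weaker separation than we do, but they do not identify
the exponent of $d$ in the sample size. Sharp exponents have come from Gaussian
models with one hidden direction \cite{DDW,MW,DH}. There, every cumulant of order
at least three is carried by that direction.

For other noise laws much less has been published. Cao and Vempala \cite{CV} treat
affine images of product measures with symmetric log-concave factors. Bakshi et
al.\ \cite{BKRTV} cover a wider class, which includes $\ell_p$ balls and
anti-concentrated bounded product measures, with $d^{O(\log d)}$ samples and
quasi-polynomial time. Results for all Poincar\'e laws \cite{KSS,LL} need Euclidean
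separation, and therefore exclude pancakes. One difficulty is easy to see. If $z$
has independent exponential coordinates, the noise alone has $d$ directions whose
skewness and kurtosis are of the same order as those of the signal. An extreme
direction of a cumulant then need not say anything about the labels.

We answer the questions above as follows.
\begin{itemize}
\item[] (\textbf{Polynomial-time algorithm}) For every Poincar\'e noise law, we
cluster in polynomial time with $\tilde O(d^2)$ samples. If $K\ge3$, or if the two
weights differ by a constant, $\tilde O(d^{3/2})$ samples suffice. The error is
$e^{-\Omega(R^2)}$ for $T_2$ noise and has the exact Bayes exponent for two
Gaussians.
\item[] (\textbf{Tradeoff between samples and time}) For each $2\le\ell\le d$,
time $d^{O(\ell)}$ lowers these sample sizes to $\tilde O(d^2/\ell)$ and
$\tilde O(d^{3/2}/\sqrt\ell)$. One algorithm thus covers the entire range between
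the statistical threshold and the polynomial-time threshold.
\item[] (\textbf{Weak recovery is the only obstacle}) Any direction with a constant
correlation with the signal can be turned into such a clustering in polynomial time
with $\tilde O(d)$ samples.
\item[] (\textbf{Matching lower bound}) For Gaussian noise and every fixed choice
of weights, polynomials of degree $\ell$ fail below the corresponding sample size.
\end{itemize}
Table~\ref{tab} compares these results with earlier ones. The lower bound concerns
low-degree polynomials. We do not prove hardness for all algorithms.

\begin{table}[t]\centering\small
\begin{tabular}{|l|l|l|c|c|}\hline
Algorithm & Noise & Clusters & Samples & Time\\\hline\hline
$k$-means program \cite{DDW} & $T_2$ & any $K$ & $\tilde O(d)$ & exponential\\
Spectral \cite{DDW,MW} & Gaussian & balanced pair & $\tilde O(d^2)$ & polynomial\\
Isotropic PCA \cite{BV} & Gaussian & any $K$ & $\mathrm{poly}(d)$ & polynomial\\
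Sum-of-squares \cite{BKRTV} & restricted class & any $K$ & $d^{O(\log d)}$ & quasi-poly.\\\hline
Theorem~\ref{main}(a) & Poincar\'e & any $K$ & $\tilde O(d^2/\ell)$ & $d^{O(\ell)}$\\
Theorem~\ref{main}(b) & Poincar\'e & $K\ge3$ or unbalanced & $\tilde O(d^{3/2}/\sqrt\ell)$ & $d^{O(\ell)}$\\\hline
\end{tabular}
\caption{Guarantees under Model \eqref{model} for fixed $K$ and fixed weights.}
\label{tab}
\end{table}

\subsection*{Additional related work}
The idea of using skewness for unequal weights and kurtosis for equal weights
appears in \cite{BV,Lop}. Tradeoffs of the shape we obtain are known for tensor PCA
and random constraint satisfaction \cite{RRS,WEM,Has}. We use the Kikuchi matrices
of \cite{WEM} in the bosonic form of \cite{Has}, the pairing of tensor slices from
\cite{HSS}, and an operator version of the degree reweighting in \cite{HKM}. Those
analyses rely on independent noise entries, which empirical cumulants do not have.
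We replace independence by the Poincar\'e inequality, iterated as in \cite{AW,KSS},
and by Minsker's matrix mean estimator \cite{Min}. Rounding by random contractions,
and bounding a rectangular flattening before doing so, come from \cite{MSS,SS}. Our
amplification step is in the spirit of iterative subspace approximation for
supervised multi-index models \cite{DIKZ}. The lower bound adapts a standard
computation \cite{MW,DH}. For gaps caused by many clusters with known covariance,
see \cite{CaV}.

\subsection*{Outline}
Section~\ref{s-model} states the main theorem. Section~\ref{s-seed} finds a
direction weakly correlated with the signal, and Section~\ref{s-boost} turns it
into a clustering. Section~\ref{s-lower} gives the lower bound, and
Section~\ref{s-disc} discusses limitations. The appendices contain all proofs and
state the external tools.

\subsection*{Notation}
We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms, and
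$\fro{\cdot}$ for Frobenius norms. For a random vector, $\|X\|_p=(\E|X|^p)^{1/p}$.
For a symmetric tensor $\Psi$, the symbols $\Psi(u),\Psi(u,u'),\dots$ denote
contractions. Its \emph{slice norm} is $\sln\Psi=\max_{|u|=1}\fro{\Psi(u)}$, which
is the operator norm of a flattening of $\Psi$. We put $L=\log n$,
$\one_j=\one\{y=j\}$ and $\bar x=(1,x)$, and we identify an affine function
$f=\ip{f}{\bar x}$ with its coefficient vector. Unless stated otherwise, the
constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on the
parameters $\alpha,\kappa,\gamma_0$ below. Tildes hide logarithmic factors. Running
times count real arithmetic operations, with symmetric eigendecomposition as a
polynomial-time primitive.

\section{Mixtures with Poincar\'e noise: the main result}\label{s-model}

\subsection{Assumptions and guarantees}

\begin{assumption}[Noise]\label{as-noise}
$\Var f(z)\le\kappa\,\E|\nabla f(z)|^2$ for all locally Lipschitz $f$.
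\end{assumption}
\begin{assumption}[Weights]\label{as-weights}
$K\ge2$ and $\pi_{\min}=\min_j\pi_j\ge\alpha$.
\end{assumption}
\begin{assumption}[Signal strength]\label{as-signal}
With $\bar\mu=\sum_j\pi_j\mu_j$, the $(K-1)$st singular value of
$V=\Sigma^{-1/2}(\mu_1-\bar\mu,\dots,\mu_K-\bar\mu)$ is at least $R$.
\end{assumption}

The last two assumptions are those of \cite[Section 5]{DDW}. The first is weaker
than theirs, since $T_2$ implies a Poincar\'e inequality \cite{OV}. By the recent
resolution of the Kannan--Lov\'asz--Simonovits conjecture (see \cite{BKL,BaK}),
every isotropic log-concave law satisfies it with a universal $\kappa$. We use that
result only to include these laws as examples.

The \emph{imbalance} of the mixture is $\gamma=1-2\pi_{\min}$. It equals
$|\pi_1-\pi_2|$ for $K=2$, and it is at least $1/3$ for every $K\ge3$. Our
algorithm outputs affine approximations to the cluster indicators. We measure their
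quality by
\[
D_j(f)=\|f(x)-\one_j\|_2,\qquad \sigma_j=\min_{f\text{ affine}}D_j(f).
\]
Thus $\sigma_j$ is the error of linear regression with unlimited labeled data.
Appendix~\ref{a-model} checks that
\begin{equation}\label{sigma}
\sigma_j\le\sqrt K/R,\qquad\text{and for }K=2,\quad
\sigma_1=\sigma_2\le1/\Delta,\quad\Delta:=|\Sigma^{-1/2}(\mu_1-\mu_2)|.
\end{equation}

\begin{theorem}[Samples and time]\label{main}
Fix $\alpha\in(0,1/2]$, $\kappa\ge1$ and $\gamma_0\in(0,1/3]$. There are constants
$C_0,R_0$ with the following property. Let Assumptions
\ref{as-noise}--\ref{as-signal} hold with $R\ge R_0$. Let $n\ge3$ and
$2\le\ell\le d$ be integers such that
\[
\text{\rm(a)}\ \ n\ge C_0\,\frac{d^2}{\ell}\log^4n,\qquad\text{or}\qquad
\text{\rm(b)}\ \ \gamma\ge\gamma_0\ \text{ and }\
n\ge C_0\,\frac{d^{3/2}}{\sqrt\ell}\log^4n.
\]
Then Algorithm~\ref{alg-full}, given $n$ samples and
$(K,\alpha,\kappa,\gamma_0,\ell)$, runs in time $(nd^\ell)^{O(1)}$. With
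probability at least $1-3n^{-10}$ it returns affine functions $f_1,\dots,f_K$ that,
after relabeling, satisfy
\[
\sum_{j=1}^KD_j(f_j)^2\le
\Big(1+\frac{C_0}R+\frac{C_0}{\sqrt{\log n}}\Big)\sum_{j=1}^K\sigma_j^2+n^{-10}.
\]
\end{theorem}

\begin{corollary}[Misclassification rate]\label{cor}
In the setting of Theorem~\ref{main}, let $\mathcal E$ be the expected error of the
classifier $\arg\max_jf_j$ on a fresh sample, up to relabeling.
\begin{enumerate}
\item In general, $\mathcal E\lesssim e^{-cR}+n^{-10}$.
\item If $z$ is sub-Gaussian, in particular if it is $T_2$, then
$\mathcal E\lesssim e^{-cR^2}+n^{-10}$. Here the constants also depend on the
sub-Gaussian norm.
\item If $z$ is Gaussian, $K=2$ and $n,\Delta\to\infty$, then
$\mathcal E\le e^{-(1-o(1))\Delta^2/8}+O(n^{-10})$.
\end{enumerate}
After increasing $C_0$, two-fold cross-fitting labels the $n$ input points with the
same bounds on the expected fraction of errors.
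\end{corollary}

Both results are proved in Appendix~\ref{a-main}. Parts 2 and 3 are the rates that
\cite{DDW} obtain from their $k$-means and Max-Cut programs. In their symmetric
model $\Delta^2/8=\mathrm{SNR}/2$, so part 3 includes exact recovery when
$\mathrm{SNR}/\log n$ exceeds $2$ by a constant. The choice $\ell=2$ gives
polynomial time. The choices $\ell=2+\tilde O(d^2/n)$ and
$\ell=2+\tilde O(d^3/n^2)$ give the running times in the abstract.

\subsection{Canonical form and cumulants}

We fix a small constant $\eps>0$, whose value is chosen last. Hidden constants
never depend on $\eps$, whereas $C_0$ and $R_0$ do. The standardized indicators
\[
Y_j=\frac{\one_j-\pi_j}{\sqrt{\pi_j(1-\pi_j)}}\qquad\text{satisfy}\qquad
Y_j^2=\theta_jY_j+1,\quad\text{where }\
\theta_j=\frac{1-2\pi_j}{\sqrt{\pi_j(1-\pi_j)}}.
\]

\begin{lemma}[Canonical form]\label{l-white}
In the setting of Theorem~\ref{main}, center and whiten $x$ with the sample mean
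and covariance of $\lfloor n/4\rfloor$ other points. With probability at least
$1-n^{-10}$ over those points, the transformed vector, still called $x$, satisfies
\begin{equation}\label{white}
\|\E\bar x\bar x^\top-I\|\le\eps,\qquad
\|\ip{v_j}x-Y_j\|_4\lesssim\eps\quad(j\in[K])
\end{equation}
for some unit vectors $v_1,\dots,v_K$.
\end{lemma}

From now until Section~\ref{s-lower} we work in these coordinates and assume
\eqref{white}. To center exactly, we combine three independent copies into
$s=(2x-x'-x'')/\sqrt6$. Let $\Gamma=\Cov(s)$, so that $\|\Gamma-I\|\le2\eps$. Let
$S_3$ and $S_4$ be the third and fourth cumulant tensors of $s$. They equal those
of $x$ multiplied by $1/\sqrt6$ and $1/2$, respectively.

\begin{lemma}[Cumulants]\label{l-cum}
There is a constant $B\ge1$ with $\sln{S_3}\le B$ and $\sln{S_4}\le B$. Moreover,
\[
S_3(v_j,v_j,v_j)=\theta_j/\sqrt6+O(\eps),\qquad
S_4(v_j,v_j,v_j,v_j)=(\theta_j^2-2)/2+O(\eps).
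\]
\end{lemma}

See Appendix~\ref{a-model} for both proofs. The lightest cluster has
$\theta_j=2\gamma/\sqrt{1-\gamma^2}$. It is therefore visible in the third cumulant
unless the mixture is a nearly balanced pair, in which case it is visible in the
fourth.

\section{Finding a seed: two convex programs}\label{s-seed}

A \emph{seed} is a unit vector with constant correlation with some $v_j$. In this
section we compute a list of polynomial size that contains a seed. We make no
attempt yet to tell the signal from skewed or heavy-tailed directions of the noise.
The proofs are in Appendix~\ref{a-seed}.

\subsection{Rounding a tensor with bounded slices}

If a tensor has bounded slice norm, every direction in which it is large can be
weakly recovered. That direction does not have to be a maximizer.

\begin{lemma}[Rounding]\label{l-round}
Let $\Psi$ be symmetric of order $k\in\{3,4\}$ with $\sln\Psi\le B$. Let $v,\omega$
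be unit vectors with $|\Psi(v,v,\omega^{\otimes(k-2)})|\ge b>0$. Let $g$ be a
tensor of order $k-2$ with independent $N(0,1)$ entries. With probability at least
$d^{-C(B,b)}$, every orthonormal eigenbasis of the matrix $\Psi(g)$ contains a
vector $u$ with $|\ip uv|\ge b^2/(16B^2)$.
\end{lemma}

Empirical cumulants do not have bounded slices at our sample sizes. With $m\ll
d^{k/2}$ samples they are not even uniformly accurate on the unit sphere, because a
single point contributes about $d^{k/2}/m$ in its own direction. We therefore
estimate a large matrix that depends linearly on the cumulant, and fit a tensor
with bounded slices to that estimate.

Throughout, a \emph{batch} consists of $6m$ fresh samples. It supplies $m$
independent copies of $x$, of $s$, or of an independent pair $(s,s')$. A
\emph{robust mean} is Minsker's estimator (Fact~\ref{f-minsker}). For symmetric
$N\times N$ matrices $h$ with $\|\E h^2\|\le\nu^2$, its error is at most
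$\nu\sqrt{2\log(2Nn)/m}$ with probability at least $1-1/n$. We always tune it with
the variance bound proved for the matrices at hand.

\subsection{The quartic program}

Let $\cH_r$ be the space of homogeneous polynomials of degree $r$ in $t\in\R^d$,
with the inner product $\ip{t^a}{t^b}=a!\,\one\{a=b\}$ on monomials. Then
$\dim\cH_r\le d^r$, and the adjoint $\partial_i^*$ of $\partial_i$ is
multiplication by $t_i$. Write $\partial_u=\sum_iu_i\partial_i$. On $\cH_r$ we have
\begin{equation}\label{ccr}
\sum_i\partial_i^*\partial_i=rI,\qquad\sum_i\partial_i\partial_i^*=(d+r)I,\qquad
\partial_u\partial_u^*=\partial_u^*\partial_u+|u|^2I.
\end{equation}
A matrix $M$ and a tensor $\Psi$ of order four lift to the following operators on
$\cH_\ell$:
\[
\cL_2(M)=\frac1\ell\sum_{a,b}M_{ab}\,\partial_a^*\partial_b,\qquad
\cL_4(\Psi)=\frac1{\ell(\ell-1)}\sum_{a,b,c,e}\Psi_{abce}\,
\partial_a^*\partial_b^*\partial_c\partial_e.
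\]
From one batch, compute the robust mean $\widehat H_4$ of
\[
h_4=\frac{Q^*Q}{2\ell(\ell-1)},\qquad Q=\partial_s^2-\partial_{s'}^2 .
\]
Let $\widehat\Psi_4$ solve, up to an additive error $\eps$, the convex program
\begin{equation}\label{p4}
\min\big\{\|\widehat H_4-2I-\cL_4(\Psi)\|:\
\Psi\text{ symmetric of order four},\ \sln\Psi\le B\big\}.
\end{equation}

\begin{prop}[Quartic program]\label{p-four}
We have $\|\E h_4^2\|\lesssim d^2/\ell^2$. If $m\ge\eps^{-2}Ld^2/\ell$, then with
probability at least $1-1/n$, every unit vector $v$ satisfies
$|(\widehat\Psi_4-S_4)(v,v,v,v)|\lesssim\eps$.
\end{prop}

The tradeoff comes from the variance bound. Lifting divides the variance by
$\ell^2$, but it multiplies the logarithm of the dimension only by $\ell$.

\subsection{The cubic program}

A tensor of odd order has no square flattening, so we use two batches. The first
builds a linear measurement of $S_3$, and the second evaluates it. Let $\widehat S$
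be the average of $s^{\otimes3}$ over the first batch, and put
\[
Z_k=\cL_2(\widehat S(e_k)),\quad \zeta^2=1+\frac{d^2}{m\ell},\quad
W=I+\frac1{\zeta^2}\sum_{k=1}^dZ_k^2,\quad \widetilde Z_k=W^{-1/2}Z_kW^{-1/2}.
\]
The reweighting by $W$ forces $\sum_k\widetilde Z_k^2\preceq\zeta^2I$ for every
realization of the first batch. On $\cH_\ell\otimes\cH_\ell$ define
\[
\cA(\Psi)=\sum_{k=1}^d\cL_2(\Psi(e_k))\otimes\widetilde Z_k,\qquad
h_3=\cA(s^{\otimes3}).
\]
Let $\widehat H_3$ be the robust mean of $h_3$ over the second batch. Let
$\widehat\Psi_3$ solve, up to an additive error $\eps$,
\begin{equation}\label{p3}
\min\big\{\|\widehat H_3-\cA(\Psi)\|:\
\Psi\text{ symmetric of order three},\ \sln\Psi\le B\big\}.
\end{equation}

\begin{prop}[Cubic program]\label{p-three}
Given the first batch, $\|\E h_3^2\|\lesssim\zeta^2d/\ell$. Suppose that
$m\ge\eps^{-2}Ld^{3/2}/\sqrt\ell$, and fix a unit vector $v$. With probability at
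least $0.9$, the vector $\omega=\widehat S(v,v)$ satisfies
\[
|\omega-S_3(v,v)|\lesssim\eps\qquad\text{and}\qquad
|(\widehat\Psi_3-S_3)(v,v,\omega)|\lesssim\eps.
\]
\end{prop}

\begin{algo}[Seeding]\label{alg-seed}
Solve \eqref{p4} and \eqref{p3}. Contract each solution with $d^C$ independent
Gaussian tensors as in Lemma~\ref{l-round}. Return an orthonormal eigenbasis of
each resulting matrix, with both signs.
\end{algo}

\begin{corollary}[A seed]\label{c-seed}
Suppose that $m\ge\eps^{-2}Ld^2/\ell$, or that $\gamma\ge\gamma_0$ and
$m\ge\eps^{-2}Ld^{3/2}/\sqrt\ell$. There is a constant $c_0>0$ such that, with
probability at least $0.8$, Algorithm~\ref{alg-seed} returns some $u$ with
$\max_j\ip u{v_j}\ge c_0$.
\end{corollary}

\section{From a seed to optimal clustering}\label{s-boost}

The steps in this section take polynomial time and need only
\begin{equation}\label{msize}
m\ge C\eps^{-2}dL^2 .
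\end{equation}
Their proofs are in Appendix~\ref{a-boost}.

\subsection{Amplification}

A seed $u$ misses the part $w=v_j-\ip u{v_j}u$ of the signal. The next lemma shows
that $w$ leaves a trace in one of two $d\times d$ matrices, whatever the noise law.

\begin{lemma}[A partial correlation can be improved]\label{l-key}
Let $u$ be a unit vector, $\rho=\ip u{v_j}$ and $w=v_j-\rho u$. Then
\[
\rho^4(1-\rho^2)^2\lesssim|S_3(u)w|+|S_4(u,u)w|+\eps .
\]
\end{lemma}

Here is the idea. The variable $\ip{v_j}x$ nearly solves a quadratic equation. If
the mixed cumulants on the right vanish, then $\ip ux$ nearly solves one too, so it
is nearly two-valued. A Poincar\'e law cannot straddle two separated values. Hence
$\ip ux$ is nearly constant on cluster $j$, and computing that constant gives
$\rho^2\approx0$ or $\rho^2\approx1$.

Both matrices have Frobenius norm at most $B$, so they have only $O(1)$ large
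eigenvalues. Both can also be estimated in operator norm from $\tilde O(d)$
samples. This leads to the following procedure, whose constants $r,c_2$ are
specified in the proof.

\begin{algo}[Amplification]\label{alg-amp}
Start from a list of unit vectors and repeat $2\lceil2/c_2\rceil+1$ times, each
time with a new batch. For each $u$ in the list, compute the robust means of
$\ip us\,ss^\top$ and $\ip us^2ss^\top$, and subtract $I+2uu^\top$ from the second.
Let $U$ be the span of $u$ and the $r\wedge d$ eigenvectors of each matrix with the
largest absolute eigenvalues. Add $-u$ and a $(c_2/4)$-net of the unit sphere of
$U$ to the list.
\end{algo}

\begin{prop}[Amplification]\label{p-amp}
Fix $c_0,\delta>0$. There are constants $r,c_2$, depending also on $c_0$ and
$\delta$, such that the following holds for small enough $\eps$. If the input list
contains $u$ with $\max_j\ip u{v_j}\ge c_0$, then with probability at least $0.95$
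the output contains a vector within $\delta$ of $v_j$ for every $j\in[K]$. The list
grows by a constant factor.
\end{prop}

\subsection{Refinement and selection}

Next we round and regress, much as in the projected power iteration of \cite{DDW}.
With a new batch at each step, we iterate
\begin{equation}\label{iter}
f\ \longleftarrow\ f+\frac1m\sum_{i=1}^m
\big(\one\{f(x_i)>1/2\}-f(x_i)\big)\bar x_i .
\end{equation}

\begin{prop}[Local convergence]\label{p-ref}
There is a constant $\delta_0>0$ such that the following holds when $\eps$ and
$1/R$ are small enough. If $D_j(f)\le\delta_0$ at the start, then after
$\lceil6\log_2n\rceil$ steps, with probability at least $1-0.05/K$,
\[
D_j(f)^2\le\big(1+C\sigma_j^2+C/L\big)\sigma_j^2+Cn^{-12}.
\]
\end{prop}

Finally, we must recognize good candidates without labels. We use the loss
$\Lambda(f)=\E[f(x)^2(1-f(x))^2]$.

\begin{lemma}[An observable loss]\label{l-loss}
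Let $f$ be affine.
\begin{enumerate}
\item $\|f(1-f)\|_4\lesssim\|f(1-f)\|_2$.
\item If $A\subseteq[K]$ and $D=\|f-\one\{y\in A\}\|_2$, then
$|\Lambda(f)^{1/2}-D|\lesssim D^2$.
\item If $\Lambda(f)\le1$, then some $A\subseteq[K]$ has
$\|f-\one\{y\in A\}\|_2\lesssim\Lambda(f)^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{algo}[Clustering]\label{alg-full}
Let $\delta>0$ be a small constant and $m=\lfloor cn/L^2\rfloor$.
\begin{enumerate}
\item Whiten with a quarter of the data.
\item With half of the data, run $\lceil10\log_2n\rceil$ trials on disjoint
batches. In each trial run Algorithm~\ref{alg-seed} and then
Algorithm~\ref{alg-amp}. For every resulting $u$ and every $p$ in a $\delta$-net of
$[\alpha,1-\alpha]$, run $\lceil6\log_2n\rceil$ steps of \eqref{iter} from
$f=p+\sqrt{p(1-p)}\ip ux$. Candidates within a trial share their batches. Collect
the final iterates of all trials in a list $\mathcal F$.
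\item With the remaining data, estimate $\Lambda(f)$ for each $f\in\mathcal F$ by a
median of $\lceil CL\rceil$ block means. Call $(f_1,\dots,f_K)\in\mathcal F^K$
\emph{admissible} if its coefficient vectors satisfy $\min_j|f_j|\ge\sqrt\alpha/2$
and $|\sum_jf_j-1|\le\sqrt\alpha/2$. Return an admissible tuple with the least
total estimated loss, or any tuple if none is admissible.
\end{enumerate}
\end{algo}

\section{A matching lower bound}\label{s-lower}

Let $x^\circ\in\R^{K-1}$ follow any Gaussian instance of Model \eqref{model} that
satisfies Assumptions \ref{as-weights} and \ref{as-signal}, normalized to have mean
zero and covariance $I$. Such instances exist for all weights and all $R$. Draw a
uniformly random $U\in\R^{d\times(K-1)}$ with orthonormal columns. Let $\PP$ be the
law of $n$ points that, given $U$, are independent copies of
\[
Ux^\circ+(I-UU^\top)g,\qquad g\sim N(0,I_d)\text{ independent of }x^\circ.
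\]
These points follow Model \eqref{model} with the same weights, the same $R$, and
$\kappa=1$. Let $\QQ=N(0,I_d)^{\otimes n}$.

\begin{theorem}[Low-degree bound]\label{lower}
Put $k=4$ if $K=2$ and $\pi_1=\pi_2$, and put $k=3$ otherwise. Suppose that
$n\ge d$ and that $\tau:=n\,\ell^{k/2-1}/d^{k/2}$ is at most a small constant
depending only on $\alpha$. Then every polynomial $p$ of degree at most $\ell$ in
the data satisfies
\[
(\E_\PP p-\E_\QQ p)^2\lesssim\tau\Var_\QQ p .
\]
\end{theorem}

The proof is in Appendix~\ref{a-lower}. The thresholds are $d^2/\ell$ and
$d^{3/2}/\sqrt\ell$, which agree with Theorem~\ref{main} up to logarithmic factors.
As in \cite[Section 4]{DDW}, clustering yields a test. Under $\PP$ with large $R$,
the function $f_1$ of Theorem~\ref{main} has small loss $\Lambda$ and variance
bounded below. Under $\QQ$ no affine function has both properties, by
Lemma~\ref{l-1d}.

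The low-degree heuristic \cite{KWB} matches degree $\ell$ with time
$\exp(\tilde O(\ell))$. It therefore predicts that both tradeoff curves are
optimal, and that the multi-class gap conjectured in \cite{DDW} runs from $d$ to
$d^{3/2}$. Such a prediction is meant for moderate $R$. Lattice methods defeat it
for two Gaussians at exponentially large separation \cite{ZSWB,DK}.

\section{Discussions}\label{s-disc}

For the model of \cite{DDW}, the weights alone select which of two tradeoff curves
applies. Gaussian noise is a worst case within the Poincar\'e class, up to
logarithmic factors and in the sense of Theorem~\ref{lower}.

Two hypotheses matter for this conclusion. Without affine independence, collinear
centers can match many Gaussian moments, which leads to $d^{\Omega(K)}$ statistical
query bounds \cite{DKS}. Without a common shape, three clusters are at least as
hard as a balanced pair. Indeed, one can append to the pair a simulated, very
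concentrated cluster that is displaced along a new coordinate.

Several questions remain. Our constants, including the exponent of the running
time, depend on $\alpha,\kappa,\gamma_0$, and we have not tried to make the
algorithm practical. We have not located the crossover between the two curves when
$\gamma\to0$ with $d$. We also do not know how to derive the lower bounds from a
standard complexity assumption.

\appendix

\section{Technical lemmas}

We use three external results.

\begin{fact}[Exponential concentration \cite{GM}]\label{f-conc}
If $\xi$ has Poincar\'e constant at most $\kappa$ and $F$ is $1$-Lipschitz, then
$\PP(|F(\xi)-\E F(\xi)|\ge t)\le Ce^{-ct/\sqrt\kappa}$ with universal $c,C$.
\end{fact}

\begin{fact}[Matrix concentration {\cite[Theorems 4.1.1 and 6.1.1]{Tro}}]
\label{f-tropp}
For symmetric $N\times N$ matrices $M_i$ and independent $g_i\sim N(0,1)$, we have
$\E\|\sum_ig_iM_i\|\le(2\log(2N)\|\sum_iM_i^2\|)^{1/2}$. For independent centered
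symmetric $X_i$ with $\|X_i\|\le b$ and $\|\sum_i\E X_i^2\|\le\nu^2$, we have
$\PP(\|\sum_iX_i\|\ge t)\le2N\exp(-t^2/(2\nu^2+2bt/3))$.
\end{fact}

\begin{fact}[Robust matrix mean \cite{Min}]\label{f-minsker}
Let $h^{(1)},\dots,h^{(m)}$ be independent copies of a symmetric $N\times N$ matrix
$h$ with $\|\E h^2\|\le\nu^2$. Let
$\varphi(a)=\operatorname{sgn}(a)\log(1+|a|+a^2/2)$ act on eigenvalues, and let
$t=\nu^{-1}\sqrt{2\log(2Nn)/m}$. With probability at least $1-1/n$,
\[
\Big\|\frac1{mt}\sum_{i=1}^m\varphi(th^{(i)})-\E h\Big\|
\le\nu\sqrt{2\log(2Nn)/m}.
\]
\end{fact}

Call a random vector $X$ \emph{tame} if $X=b+\xi$ with $b$ and $\xi$ independent,
$|b|\lesssim1$ almost surely, $\E\xi=0$, and the Poincar\'e constant of $\xi$ is
$O(1)$. Any instance of Model \eqref{model} that satisfies Assumptions
\ref{as-noise} and \ref{as-weights} and has $\E xx^\top\preceq2I$ is tame, since
then $|\mu_j|^2\le2/\alpha$ and $\Sigma\preceq2I$. By tensorization of the
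Poincar\'e inequality, $s$ and $(s,s')$ are tame too. Fact~\ref{f-conc} shows that
a tame $X\in\R^d$ has $\|\ip uX\|_p\lesssim|u|$ and $\|X\|_p\lesssim\sqrt d$ for
each fixed $p$. It also shows that every variable of the form $e=a(y)+\ip bz$
satisfies
\begin{equation}\label{equiv}
\max_j|a(j)|\le\|e\|_2/\sqrt\alpha,\qquad|b|\le\|e\|_2,\qquad
\|e\|_4\lesssim\|e\|_2 .
\end{equation}

In the next two lemmas $X$ is tame, and $f$ is a polynomial with values in a
Euclidean space. We view $\nabla^rf$ as one long vector and set
$\|f\|_*=\sum_{r\ge0}|\E\nabla^rf(X)|$.

\begin{lemma}[Polynomial variance]\label{l-poly}
If $\deg f\le4$, then $\|f(X)-\E f(X)\|_2\lesssim\sum_{r\ge1}|\E\nabla^rf(X)|$. In
particular, $\|\nabla^rf(X)\|_2\lesssim\|f\|_*$ for all $r\ge0$.
\end{lemma}
\begin{proof}
Write $X=b+\xi$ and $g(b)=\E_\xi f(b+\xi)$. The Poincar\'e inequality, applied to
each coordinate of $f$, gives $\E|f(X)-g(b)|^2\lesssim\E|\nabla f(X)|^2$. Let $b'$
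be an independent copy of $b$. Since $g$ is a polynomial and $|b-b'|\lesssim1$,
Taylor's formula and Jensen's inequality give
\[
\E|g(b')-g(b)|^2\lesssim\sum_{r\ge1}\E|\nabla^rg(b)|^2
\le\sum_{r\ge1}\E|\nabla^rf(X)|^2.
\]
Hence $\|f-\E f\|_2\lesssim\sum_{r\ge1}\|\nabla^rf\|_2$. Induction on the degree
finishes the proof.
\end{proof}

\begin{lemma}[Multiplication]\label{l-mult}
Let $A_i$ be linear maps with $\|\sum_iA_i^*A_i\|\le a^2$ and
$\|\sum_iA_iA_i^*\|\le a^2$. If $\deg f\le3$ and $g(X)=\sum_iX_iA_if(X)$, then
$\|g\|_*\lesssim a\|f\|_*$.
\end{lemma}
\begin{proof}
By the product rule, $\nabla^rg$ is the sum of $\sum_iX_iA_i\nabla^rf$ and $r$
rearrangements of the array $(A_i\nabla^{r-1}f)_i$. The mean of each rearrangement
has norm at most $a|\E\nabla^{r-1}f|$. For the first term,
\[
\Big|\sum_iA_i\,\E[X_i\nabla^rf]\Big|^2\le a^2\sum_i|\E[X_i\nabla^rf]|^2
\le a^2\,\|\E XX^\top\|\ \E|\nabla^rf|^2 .
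\]
The last step is the Cauchy--Schwarz inequality for each coordinate of $\nabla^rf$.
Now apply Lemma~\ref{l-poly}.
\end{proof}

\begin{lemma}[Noise is far from two-valued]\label{l-1d}
Under Assumption~\ref{as-noise}, every monic quadratic $p$ and every vector $b$
satisfy $\|p(\ip bz)\|_2\ge|b|^2/(3\sqrt\kappa)$.
\end{lemma}
\begin{proof}
By scaling, assume $|b|=1$. Put $w=\ip bz$ and $\beta=\E w^3$. The monic quadratic
of least norm is $p_0=w^2-\beta w-1$, because it is orthogonal to $1$ and $w$. Let
$\eta=\|p_0\|_2$, so that $\E w^4=1+\beta^2+\eta^2$. The antiderivative
$P=w^3/3-\beta w^2/2-w$ has
\[
\Var P\le\kappa\eta^2,\qquad\Cov(P,w)=\eta^2/3-2/3-\beta^2/6 .
\]
So either $\eta\ge1$, or $1/3\le|\Cov(P,w)|\le\sqrt\kappa\,\eta$.
\end{proof}

\begin{lemma}[Large eigenvalues]\label{l-spec}
Let $M,\widehat M$ be symmetric, and suppose that $\fro M\le B$, $|w|\le1$,
$|Mw|\ge b>0$ and $\|\widehat M-M\|\le b/8$. Let $P$ project onto the eigenvectors
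of $\widehat M$ with absolute eigenvalue at least $b/4$. Then
$\operatorname{rank}P\le64B^2/b^2$ and $|Pw|\ge b/(2B)$.
\end{lemma}
\begin{proof}
By Weyl's inequality, $M$ has at least $\operatorname{rank}P$ singular values of
size at least $b/8$. This gives the first claim. Since $b\le B$, we also have
$7b/8\le|\widehat Mw|\le(9B/8)|Pw|+b/4$, which gives the second.
\end{proof}

\section{Proofs of Section \ref{s-model}}\label{a-model}

\subsection{Proof of \eqref{sigma}}
The kernel of $V$ is spanned by $\pi$. The vector $b=(\one\{i=j\}-\pi_j)_{i\in[K]}$
is orthogonal to $\pi$ and has norm at most $\sqrt K$. So $V^\top\beta=b$ has a
solution with $|\beta|\le\sqrt K/R$, and
\[
\pi_j+\ip\beta{\Sigma^{-1/2}(x-\bar\mu)}=\one_j+\ip\beta z.
\]
For $K=2$, use $\ip{\Sigma^{-1}(\mu_1-\mu_2)}{x-\mu_2}/\Delta^2$ and
$\one_2=1-\one_1$.\qed

\subsection{Proof of Lemma \ref{l-white}}
Up to a rotation, the whitened vector does not depend on the original affine
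coordinates. We may therefore assume that $x$ has mean zero and covariance $I$
before whitening, so that it is tame. Both (a) and (b) imply $n\ge C_0dL^4$.

By Fact~\ref{f-conc}, $|\bar x|^2\le C(d+L^2)$ outside an event of probability
$n^{-20}$. Truncating at this level changes $\E\bar x\bar x^\top=I$ by $O(n^{-10})$
in operator norm, by Cauchy--Schwarz. By Fact~\ref{f-tropp}, the empirical second
moment of $\bar x$ is within $O(\sqrt{(d+L^2)L/n})=O(C_0^{-1/2})$ of $I$ with
probability at least $1-n^{-10}$. For large $C_0$ this gives the first part of
\eqref{white}.

In the new coordinates, let $a+\ip\beta x$ be the $L^2$ projection of $Y_j$ onto
affine functions. It has mean zero. By \eqref{sigma}, it is within $O(\eps)$ of
$Y_j$ in $L^2$ when $R_0\ge1/\eps$. The first part of \eqref{white} then gives
$|a|\lesssim\eps$ and $|\beta|=1+O(\eps)$. Take $v_j=\beta/|\beta|$ and apply
\eqref{equiv}.\qed

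\subsection{Proof of Lemma \ref{l-cum}}
Let $u$ be a unit vector. For a symmetric matrix $A$, we have
$\ip{S_3(u)}A=\Cov(\ip us,s^\top As)$. The gradient of $s^\top As$ has mean zero,
so Lemma~\ref{l-poly} bounds this covariance by $O(\fro A)$. For a symmetric tensor
$A$ of order three,
\[
\ip{S_4(u)}A=\Cov(\ip us,p(s)),\qquad
p(s)=A(s,s,s)-3\sum_{a,b,c}A_{abc}\Gamma_{ab}s_c .
\]
Here $\E\nabla p=0$, $\E\nabla^2p=0$ and $\nabla^3p=6A$, so the same bound holds.
This proves the claim about slice norms. The identity $Y_j^2=\theta_jY_j+1$ gives
$\E Y_j^3=\theta_j$ and $\E Y_j^4-3=\theta_j^2-2$. By \eqref{white}, the third and
fourth cumulants of $\ip{v_j}x$ differ from these values by $O(\eps)$.\qed

\section{Proofs of Section \ref{s-seed}}\label{a-seed}

For a unit vector $v$, let $\psi_v^r=\ip vt^r/\sqrt{r!}\in\cH_r$, and write
$\psi_v=\psi_v^\ell$. These are unit vectors, and
$\partial_u\psi_v^r=\sqrt r\ip uv\psi_v^{r-1}$. Consequently,
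\begin{equation}\label{coh}
\ip{\psi_v}{\cL_2(M)\psi_v}=v^\top Mv,\qquad
\ip{\psi_v}{\cL_4(\Psi)\psi_v}=\Psi(v,v,v,v).
\end{equation}
Also $\cL_2(M)\psi_v=\ell^{-1/2}\partial_{Mv}^*\psi_v^{\ell-1}$, so \eqref{ccr}
gives
\begin{equation}\label{coh2}
|\cL_2(M)\psi_v|^2\le(v^\top Mv)^2+|Mv|^2/\ell .
\end{equation}

\subsection{Proof of Lemma \ref{l-round}}
Write $\Psi(g)=\sum_ig_iM_i$, where $i$ ranges over $[d]^{k-2}$. Then
$u^\top(\sum_iM_i^2)u=\fro{\Psi(u)}^2\le B^2|u|^2$. Decompose
$g=t\,\omega^{\otimes(k-2)}+g_\perp$, where $t\sim N(0,1)$ is independent of
$g_\perp$. By Jensen's inequality and Fact~\ref{f-tropp},
\[
\E\|\Psi(g_\perp)\|\le\E\|\Psi(g)\|\le a:=B\sqrt{2\log(2d)}.
\]
The independent events $\|\Psi(g_\perp)\|\le2a$ and $t\ge16a/b$ both hold with
probability at least $d^{-C(B,b)}$. On these events, Lemma~\ref{l-spec} applies to
$M=\Psi(\omega^{\otimes(k-2)})$, $\widehat M=\Psi(g)/t$ and $w=v$. So at most
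$64B^2/b^2$ eigenvectors together carry a projection of $v$ of length at least
$b/(2B)$. One of them has the stated correlation.\qed

\subsection{Proof of Proposition \ref{p-four}}
\emph{Variance.} Fix a unit vector $\chi\in\cH_\ell$ and regard $f=Q\chi$ as a
polynomial in the tame vector $(s,s')$. Then $\E f=0$ and $\E\nabla f=0$. Also
$|\nabla^2f|^2=8\sum_{a,b}|\partial_a\partial_b\chi|^2=8\ell(\ell-1)$. Thus
$\|f\|_*\lesssim\ell$. By \eqref{ccr} and $\ell\le d$, Lemma~\ref{l-mult} applies
to multiplication by $\partial_s^*$ or $\partial_{s'}^*$ with $a^2=2d$. Two
applications give $\|Q^*Q\chi\|_*\lesssim d\ell$. Lemma~\ref{l-poly} now yields
$\E|h_4\chi|^2\lesssim d^2/\ell^2$, which is the variance bound.

\emph{Mean.} We have $\E h_4=\cL_4(\Cov(s\otimes s))$ and
\[
\Cov(s_as_b,s_cs_e)=(S_4)_{abce}+\Gamma_{ac}\Gamma_{be}+\Gamma_{ae}\Gamma_{bc}.
\]
The map $J\chi=(\partial_a\partial_b\chi)_{a,b}/\sqrt{\ell(\ell-1)}$ is an
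isometry. Each of the last two terms lifts to
$J^*(\Gamma\otimes\Gamma\otimes I)J$, which is within $O(\eps)$ of $I$. Therefore
$\|\E h_4-2I-\cL_4(S_4)\|\lesssim\eps$.

\emph{Conclusion.} Since $\log\dim\cH_\ell\le\ell L$, Fact~\ref{f-minsker} gives
$\|\widehat H_4-\E h_4\|\lesssim\sqrt{d^2L/(m\ell)}\le\eps$ with probability at
least $1-1/n$. By Lemma~\ref{l-cum}, $S_4$ is feasible for \eqref{p4}, and its
objective value is then $O(\eps)$. Hence
$\|\cL_4(\widehat\Psi_4-S_4)\|\lesssim\eps$, and \eqref{coh} completes the
proof.\qed

\subsection{Proof of Proposition \ref{p-three}}
\emph{Variance.} Condition on the first batch. Since $W\succeq I$,
\[
\sum_k\widetilde Z_k^2\preceq W^{-1/2}\Big(\sum_kZ_k^2\Big)W^{-1/2}
\preceq\zeta^2I.
\]
Fix a unit vector $\chi\in\cH_\ell\otimes\cH_\ell$ and put
$f(s)=\sum_{a,k}s_as_k(\partial_a\otimes\widetilde Z_k)\chi$. Then
$h_3\chi=\ell^{-1}(\partial_s^*\otimes I)f(s)$. We have $\E\nabla f=0$ and
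\[
|\nabla^2f|^2\le4\sum_{a,k}|(\partial_a\otimes\widetilde Z_k)\chi|^2
\le4\ell\zeta^2.
\]
The mean $\E f=\sum_{a,k}(I\otimes\widetilde Z_k)\Gamma_{ka}(\partial_a\otimes
I)\chi$ is obtained from $\chi$ by three maps. These are the column
$(\partial_a\otimes I)_a$, the matrix $\Gamma\otimes I$, and the row
$(I\otimes\widetilde Z_k)_k$. Their norms are at most $\sqrt\ell$, $2$ and $\zeta$.
Hence $\|f\|_*\lesssim\zeta\sqrt\ell$. Lemmas \ref{l-mult} and \ref{l-poly} give
$\E|h_3\chi|^2\lesssim\zeta^2d/\ell$.

\emph{The second batch.} We have $\E h_3=\cA(S_3)$. The hypothesis on $m$ implies
$m\ge\eps^{-2}Ld$. By Fact~\ref{f-minsker}, with probability at least $1-1/n$,
\[
\|\widehat H_3-\cA(S_3)\|^2\lesssim\frac{\zeta^2d}{\ell}\cdot\frac{\ell L}m
=\frac{dL}m+\frac{d^3L}{m^2\ell}\lesssim\eps^2 .
\]
Since $S_3$ is feasible for \eqref{p3}, it follows that
$\|\cA(\widehat\Psi_3-S_3)\|\lesssim\eps$.

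\emph{The first batch.} By H\"older's inequality,
\[
\E|\widehat S(v,v)-S_3(v,v)|^2\le\frac{\E\ip vs^4|s|^2}m\lesssim\frac dm,\qquad
\E\fro{\widehat S(v)-S_3(v)}^2\le\frac{\E\ip vs^2|s|^4}m\lesssim\frac{d^2}m .
\]
By Markov's inequality and Lemma~\ref{l-cum}, with probability at least $0.95$ we
have $|\omega-S_3(v,v)|\lesssim\eps$ and $\fro{\widehat S(v)}^2\lesssim1+d^2/m$.
Then \eqref{coh2} gives
\[
\sum_k|Z_k\psi_v|^2\le|\omega|^2+\fro{\widehat S(v)}^2/\ell\lesssim\zeta^2 .
\]
So the vector $\chi_v=W^{1/2}\psi_v$ has $|\chi_v|\lesssim1$. By \eqref{coh},
$\ip{\chi_v}{\widetilde Z_k\chi_v}=\ip{\psi_v}{Z_k\psi_v}=\omega_k$. Thus every
symmetric $\Psi$ satisfies
\[
\ip{\psi_v\otimes\chi_v}{\cA(\Psi)(\psi_v\otimes\chi_v)}=\Psi(v,v,\omega).
\]
Taking $\Psi=\widehat\Psi_3-S_3$ completes the proof.\qed

\subsection{Proof of Corollary \ref{c-seed}}
Let $v=v_j$, where $j$ is a lightest cluster.

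Suppose that $\gamma\ge\gamma_0$. Then $\theta_j\ge2\gamma_0$, and
Proposition~\ref{p-three} applies under either hypothesis because
$d^2/\ell\ge d^{3/2}/\sqrt\ell$. With Lemma~\ref{l-cum}, it gives $|\omega|\le B+1$
and
\[
\widehat\Psi_3(v,v,\omega)\ge|S_3(v,v)|^2-O(\eps)\ge\theta_j^2/6-O(\eps)
\ge\gamma_0^2/2 .
\]

Suppose that $\gamma<\gamma_0\le1/3$. Then $\theta_j^2\le1/2$, and
Proposition~\ref{p-four} gives $\widehat\Psi_4(v,v,v,v)\le-3/4+O(\eps)\le-1/2$.

In both cases Lemma~\ref{l-round} applies with $b=\gamma_0^2/(2B+2)$. Among $d^C$
independent contractions, one succeeds with probability at least $0.9$.\qed

\section{Proofs of Section \ref{s-boost}}\label{a-boost}

\subsection{Proof of Lemma \ref{l-key}}
Write $\theta=\theta_j$, $a=\rho\ip ux$, $b=\ip wx$ and $q=a^2-\theta a-\rho^2$.
Let $\eta=|S_3(u)w|+|S_4(u,u)w|$. We bound $\|q\|_2$ from both sides.

\emph{Upper bound.} Since $a+b=\ip{v_j}x$ and $Y_j^2=\theta Y_j+1$, \eqref{white}
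gives $\|(a+b)^2-\theta(a+b)-1\|_2\lesssim\eps$. Since $\rho^2+|w|^2=1$, the
variable inside this norm equals $q+(2a-\theta)b+(b^2-|w|^2)$. Taking its inner
product with $q$ yields
\begin{equation}\label{qq}
\E q^2=-\E[q(2a-\theta)b]-\E[q(b^2-|w|^2)]+O(\eps).
\end{equation}
By \eqref{white} and $u\perp w$, each of $\E a$, $\E b$, $\E ab$, $\E a^2-\rho^2$
and $\E b^2-|w|^2$ is $O(\eps)$. Up to $O(\eps)$, the right side of \eqref{qq} is
therefore a combination, with bounded coefficients, of
\[
\E[a^2b],\qquad\E[a^3b],\qquad\E[a(b^2-|w|^2)],\qquad\E[a^2(b^2-|w|^2)].
\]
For the same reason, these are within $O(\eps)$ of the joint cumulants of
$(a,a,b)$, $(a,a,a,b)$, $(a,b,b)$ and $(a,a,b,b)$. Those cumulants are bounded
multiples of
\[
u^\top S_3(u)w,\qquad u^\top S_4(u,u)w,\qquad w^\top S_3(u)w,\qquad
w^\top S_4(u,u)w.
\]
Hence $\E q^2\lesssim\eta+\eps$.

\emph{Lower bound.} Let $Y_+=\sqrt{(1-\pi_j)/\pi_j}$ be the value of $Y_j$ on
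cluster $j$. Since $\E a=O(\eps)$ and $\E[aY_j]=\rho^2+O(\eps)$, we have
$\E[a\mid y=j]=\rho^2Y_++O(\eps)$. Using $\theta Y_++1=Y_+^2$, we obtain
\[
\E[q\mid y=j]=\Var(a\mid y=j)-\rho^2(1-\rho^2)Y_+^2+O(\eps).
\]
Given $y=j$, the variable $a$ is an affine function of $z$, and $q$ is a monic
quadratic in $a$. Lemma~\ref{l-1d} gives
\[
\Var(a\mid y=j)\le3\sqrt\kappa\,\E[q^2\mid y=j]^{1/2}\lesssim\|q\|_2 .
\]
Also $|\E[q\mid y=j]|\lesssim\|q\|_2$ and $Y_+^2\ge\alpha$. Therefore
$\rho^2(1-\rho^2)\lesssim\|q\|_2+\eps$. Square this and use the upper bound.\qed

\subsection{Proof of Proposition \ref{p-amp}}
We may assume that $c_0\le\alpha/2$ and $\delta\le\alpha/4$. Suppose that the list
contains $u$ with $\rho=\ip u{v_j}\ge c_0$ and $|u-v_j|>\delta$. Then
$1-\rho^2\ge\delta^2/2$. For small $\eps$, Lemma~\ref{l-key} shows that one
$M\in\{S_3(u),S_4(u,u)\}$ has $|Mw|\ge c_1$, where $c_1=c\,c_0^4\delta^4$. Set
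\[
r=\lceil64B^2/c_1^2\rceil,\qquad c_2=c_1^2/(4B^2).
\]

We have $S_3(u)=\E\ip us\,ss^\top$. Also $S_4(u,u)$ is within $O(\eps)$ of
$\E\ip us^2ss^\top-I-2uu^\top$ in operator norm. By H\"older's inequality, both
random matrices satisfy $\|\E h^2\|\lesssim d$. The vector $u$ is independent of
the new batch. So Fact~\ref{f-minsker} and \eqref{msize} show that both estimates
have error $O(\eps)\le c_1/8$ with probability at least $1-2/n$.

Let $P_U$ be the projection onto $U$. Lemma~\ref{l-spec} gives $|P_Uw|^2\ge c_2$.
Since $u\in U$ and $w\perp u$, we get $|P_Uv_j|^2\ge\rho^2+c_2$. The net therefore
contains a vector $u'$ with $\ip{u'}{v_j}>0$ and
$\ip{u'}{v_j}^2\ge\rho^2+c_2/2$.

No vector is ever removed from the list. After $\lceil2/c_2\rceil$ rounds it thus
contains some $u$ with $|u-v_j|\le\delta$, and after one more round it contains
$-u$. For $i\ne j$, \eqref{white} gives
\[
\ip{v_i}{v_j}=\E Y_iY_j+O(\eps)\le-\alpha+O(\eps).
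\]
So $\ip{-u}{v_i}\ge c_0$, and the remaining rounds find every $v_i$. This argument
needs only $O(1)$ of the estimates to be accurate, so it fails with probability
$O(1/n)\le0.05$. The nets have constant size because $\dim U\le2r+1$.\qed

\subsection{Proof of Proposition \ref{p-ref}}
Let $\lambda$ minimize $D_j$, and let $G=\E\bar x\bar x^\top$. Consider one step
$f\mapsto f^+$. Write $D=D_j(f)$ and $\hat y=\one\{f(x)>1/2\}$. Since
$\E[(\one_j-\lambda(x))\bar x]=0$,
\[
f^+-\lambda=(I-G)(f-\lambda)+\E[(\hat y-\one_j)\bar x]+\Xi,
\]
where $\Xi$ is the centered sampling error.

By \eqref{equiv}, $\PP(\hat y\ne\one_j)\le16\|f-\one_j\|_4^4\lesssim D^4$. So the
middle term has norm $O(D^2)$. Since $\hat y$ is a nearest point to $f(x)$ in
$\{0,1\}$, we have $|\hat y-f|\le|\one_j-f|$. Hence
\[
\E|\Xi|^2\le\|f-\one_j\|_4^2\,\|\bar x\|_4^2/m\lesssim D^2d/m.
\]
By Markov's inequality and \eqref{msize}, the bound $|\Xi|\le\eps D/\sqrt L$ holds
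at all $O(L)$ steps with probability at least $1-0.05/K$.

Now $D\le\sigma_j+2|f-\lambda|$. If $|f-\lambda|\le2\delta_0$ and $\delta_0,\eps$
are small, it follows that
\[
|f^+-\lambda|\le\tfrac12|f-\lambda|+C\sigma_j(\sigma_j+L^{-1/2}).
\]
The condition $|f-\lambda|\le2\delta_0$ holds at the start, and by \eqref{sigma} it
is preserved when $R$ is large. At the end,
$|f-\lambda|\lesssim n^{-6}+\sigma_j(\sigma_j+L^{-1/2})$. The claim follows from
$D_j(f)^2=\sigma_j^2+\|f(x)-\lambda(x)\|_2^2$.\qed

\subsection{Proof of Lemma \ref{l-loss}}
Write $f(x)=a(y)+\ip bz$ and $g=f(1-f)$.

\emph{Part 1.} Condition on $y=i$. If $b=0$, then $g$ is constant. Otherwise $g$ is
a combination of the orthogonal functions $1,w,p_0$ from the proof of
Lemma~\ref{l-1d}. Each of them has $L^2$ norm bounded below and $L^4$ norm bounded
above. So the inequality holds on each cluster. It holds for the mixture because
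$\pi_i\ge\alpha$.

\emph{Part 2.} With $e=f-\one\{y\in A\}$, we have $g=\pm e-e^2$ pointwise. Now use
\eqref{equiv}.

\emph{Part 3.} Lemma~\ref{l-1d} gives $|b|^2\lesssim\Lambda(f)^{1/2}$. Since
$\E[g\mid y=i]=a(i)(1-a(i))-|b|^2$,
\[
\operatorname{dist}(a(i),\{0,1\})\le2|a(i)(1-a(i))|\lesssim\Lambda(f)^{1/2}.
\]
Take $A=\{i:a(i)>1/2\}$.\qed

\section{Proofs of Theorem \ref{main} and Corollary \ref{cor}}\label{a-main}

\subsection{Proof of Theorem \ref{main}}
\emph{Constants and resources.} The constants $B$, $c_0$ and $\delta_0$ depend only
on $\alpha,\kappa,\gamma_0$. Choose $\delta$ as a small multiple of $\delta_0$.
This fixes $r$ and $c_2$. Then choose $\eps$ small enough for all the preceding
results, and finally choose $R_0$ and $C_0$ large.

The algorithm uses $O(L^2)$ batches, so $m=\lfloor cn/L^2\rfloor$ is allowed. Each
of (a) and (b) implies \eqref{msize} and the hypothesis of Corollary~\ref{c-seed}.
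Programs \eqref{p4} and \eqref{p3} are semidefinite programs of size $d^{O(\ell)}$
over a norm ball, solved to constant accuracy. Also $|\mathcal F|\le n^{O(1)}$ and
$K\le1/\alpha$. This gives the running time.

\emph{The list contains a good tuple.} Condition on the event of
Lemma~\ref{l-white}. If $|u-v_j|\le\delta$ and $|p-\pi_j|\le\delta$, then
\[
D_j\big(p+\sqrt{p(1-p)}\ip ux\big)\lesssim\delta+\eps,
\]
so this starting point has $D_j\le\delta_0$. By Corollary~\ref{c-seed} and
Propositions \ref{p-amp} and \ref{p-ref}, each trial produces, with probability at
least $0.7$, functions $f_1^\circ,\dots,f_K^\circ$ with
\[
\sum_jD_j(f_j^\circ)^2\le(1+C/R^2+C/L)\sum_j\sigma_j^2+Cn^{-12}.
\]
The trials are independent, so all of them fail with probability at most $n^{-10}$.
By \eqref{white}, coefficient norms and $L^2$ norms agree up to a factor
$1\pm\eps$. Since $\|\one_j\|_2\ge\sqrt\alpha$ and $\sum_j\one_j=1$, the tuple
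$(f_j^\circ)$ is admissible.

\emph{The selected tuple is good.} By Lemma~\ref{l-loss}(1) and Chebyshev's
inequality, one block mean estimates $\Lambda(f)$ within a factor
$1+O(\sqrt{L/n})$ with probability at least $0.9$. By Hoeffding's inequality and a
union bound, the medians do so for all $f\in\mathcal F$ with probability at least
$1-n^{-10}$. By Lemma~\ref{l-loss}(2), the selected tuple then satisfies
\begin{equation}\label{sel}
\sum_j\Lambda(f_j)\le(1+C/R+C/\sqrt L)\sum_j\sigma_j^2+Cn^{-12}.
\end{equation}
The right side is small. So parts 3 and 2 of Lemma~\ref{l-loss} give sets
$A_j\subseteq[K]$ with
\[
\|f_j-\one\{y\in A_j\}\|_2^2\le\big(1+C\Lambda(f_j)^{1/2}\big)\Lambda(f_j).
\]
Admissibility implies that each $A_j$ is nonempty, and that
$\|\sum_j\one\{y\in A_j\}-1\|_2<\sqrt\alpha$. The variable in this norm is an
integer-valued function of $y$, so it must vanish. Thus $K$ nonempty sets partition
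$[K]$, and they are singletons. Together with \eqref{sel}, this proves the
theorem.\qed

\subsection{Proof of Corollary \ref{cor}}
The classifier errs only if $|f_j(x)-\one_j|\ge1/2$ for some $j$. By \eqref{equiv},
its error given the training data is at most
\[
\sum_j\ \sup_{|u|=1}\PP\Big(|\ip uz|\ge\frac1{2D_j(f_j)}-\frac1{\sqrt\alpha}\Big).
\]
On the event of Theorem~\ref{main} we have $D_j(f_j)\lesssim1/R+n^{-5}$. Parts 1
and 2 follow from Fact~\ref{f-conc} and from sub-Gaussian tails, respectively.

For part 3, recall that $D_j(f_j)\ge\sigma_1=\sigma_2$ for both $j$, and that $R$
can be taken to be at least $\Delta/\sqrt2$. The theorem and \eqref{sigma} give
$D_j(f_j)^2\le(1+o(1))\Delta^{-2}+n^{-10}$. If $\Delta\le n$, the Gaussian tail
gives the claim. If $\Delta>n$, it gives an error $O(e^{-cn^2})$.

For cross-fitting, train on each half of the data and label the other half. Two
fitted functions, one from each half, are $O(1/R+n^{-5})$ apart in $L^2$ if they
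represent the same cluster. Otherwise they are at least $\sqrt\alpha$ apart. By
\eqref{white}, matching nearest coefficient vectors in the whitened coordinates of
either half aligns the labels.\qed

\section{Proof of Theorem \ref{lower}}\label{a-lower}

Let $H_a$ be the orthonormal Hermite polynomials. By Cauchy--Schwarz, it suffices
to prove that
\[
\mathrm{Adv}^2:=\sum_{1\le|a|\le\ell}(\E_\PP H_a)^2\lesssim\tau,
\]
where $|a|$ denotes total degree.

\emph{One sample.} Let $\mu_j^\circ$ be the centers of $x^\circ$, and let
$M=\Cov(\mu_y^\circ)\preceq I$. Then $|\mu_j^\circ|\le\alpha^{-1/2}$, and the
Hermite generating function is
\[
G(t)=\E e^{\ip t{x^\circ}-t^\top t/2}
=e^{-t^\top Mt/2}\,\E e^{\ip t{\mu^\circ_y}}
=\sum_a\frac{\E H_a(x^\circ)}{\sqrt{a!}}\,t^a
=:\sum_{r\ge0}\frac{\ip{G_r}{t^{\otimes r}}}{\sqrt{r!}} .
\]
Here $G_r$ is a symmetric tensor, and
$\fro{G_r}^2=\sum_{|a|=r}(\E H_a(x^\circ))^2$. The normalization gives $G_1=G_2=0$.
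For a balanced pair, symmetry also gives $G_3=0$.

On $\mathbb C^{K-1}$ we have $|G(t)|\le e^{C|t|+|t|^2/2}$. Cauchy's estimate on the
polydisc of radius $\sqrt r$ bounds each Taylor coefficient of degree $r$ by
$C^rr^{-r/2}$. There are at most $(r+1)^{K-1}$ such coefficients, and $a!\le r^r$.
Hence $\fro{G_r}^2\le C^r$, uniformly in $R$.

Given $U$, the generating function of one planted sample is $G(U^\top t)$. Let $U'$
be an independent copy of $U$, and put $\rho=\|U^\top U'\|$. The degree-$r$ Hermite
coefficients under $U$ and under $U'$ have inner product
\[
\ip{U^{\otimes r}G_r}{U'^{\otimes r}G_r},
\]
whose absolute value is at most $(C\rho)^r$. Each of the $(K-1)^2$ entries of
$U^\top U'$ is the inner product of two independent uniform unit vectors. So
$\E\rho^r\le(Cr/d)^{r/2}$.

\emph{Many samples.} Write $(\E_\PP H_a)^2$ as an expectation over $U$ and $U'$,
and use the conditional independence of the samples. This gives
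\[
\mathrm{Adv}^2\le\sum_{r=k}^\ell N_r\,(Cr/d)^{r/2},
\]
where $N_r$ counts the tuples $(r_1,\dots,r_n)$ with sum $r$ in which each entry is
$0$ or at least $k$. The hypotheses imply $\ell\le d\le n$. Choosing first the
support and then a composition of $r$, we find
\[
N_r\le2^r\sum_{i\le r/k}\binom ni\le2^r(enk/r)^{r/k}.
\]
The $r$th term of the sum is therefore at most
$(Cn\,r^{k/2-1}/d^{k/2})^{r/k}\le(C\tau)^{r/k}$. For small $\tau$, the sum over
$r\ge k$ is $O(\tau)$.\qed

\end{document}
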